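# Separable Signals Can Require Non-Separable Co-Sparse Analysis Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-sparse analysis operator is a well-conditioned bank of filters with sparse responses on a class of signals. For tensor data it is often restricted to a Kronecker product. One might expect this restriction to be harmless when the signals are themselves separable, that is, outer products of independent vectors.

We show that this is false and determine how much can be lost. For signals of size $p_1\times\dots\times p_T$ with $p$ entries, the worst-case ratio between the costs of the best separable and the best unstructured operator is $p/\max_i p_i$, up to a factor $p^{o(1)}$. This holds for the $\ell_0$ and logarithmic sparsity measures with a log-determinant penalty. For the $\ell_1$-norm on tight frames, the ratio is the square root of this number. In particular, there are separable $n\times n$ signals on which an orthogonal operator has at most $n+1$ non-zero responses, while every separable tight frame, however redundant, has on average a constant fraction of non-zero responses.

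## I. Introduction

Many signal classes are well described by the filters that annihilate their members. In the co-sparse analysis model [2], the filters form the rows of a matrix $\Omega$, and a signal $s$ fits the model if

$$\Omega s\ \text{ is sparse.}$$

To learn $\Omega$, one minimizes the average of a sparsity measure over the class. Repeating a single good filter would solve this problem trivially. The operator is therefore required to be a tight frame [3], or is penalized for being far from one [4].

For multidimensional signals, Seibert, Wörmann, Gribonval and Kleinsteuber [1] study operators of the separable form

$$\Omega=\Omega^{(1)}\otimes\dots\otimes\Omega^{(T)}.$$

These are fast to apply and have few parameters. The analysis in [1] splits the excess error into an estimation error and an optimization error, both measured against the best operator in the constraint set. The decomposition of [5] has a third term, the approximation error, which here compares the best separable operator with the best of all operators. No amount of training data reduces it.

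It is no surprise that this term can be large for signals unrelated to the tensor format. We ask about the case that looks most favorable: *if the signals are separable, is some separable operator nearly optimal?* There is a reason to think so. For every $\ell_q$ measure with $q\le 2$, no single filter has sparser responses than the best separable one (Remark 1).

Nevertheless, the answer is negative. Our main result, Theorem 8 in Section IV, shows that separability can cost a factor of roughly $p/\max_i p_i$, and no more. The operator that gains this factor is orthogonal, while its separable competitors may have any number of filters. For two modes the example is short. For more modes it needs an auxiliary sparse matrix, which is constructed in Section V.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A vector is $\sigma$-sparse if it has at most $\sigma$ non-zero entries. A matrix is $\sigma$-sparse if all its columns are.

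Throughout, $T\ge2$ and $p_1\ge\dots\ge p_T\ge2$, and we put

$$p=p_1\cdots p_T,\qquad R=p/p_1 .$$

The set $\operatorname{Ob}(m,p)$ consists of the real $m\times p$ matrices whose rows $\omega_j^\top$ have unit norm. An operator is *separable* if it is a Kronecker product of factors $\Omega^{(i)}\in\operatorname{Ob}(m_i,p_i)$.

**Definition 1.** A signal distribution is *separable* if it is the law of $s=x_1\otimes\dots\otimes x_T$, where the $x_i\in\mathbb R^{p_i}$ are independent random unit vectors.

## III. Related Work

In [1] the loss caused by separable filters is examined in a denoising experiment and found to be small. The theory there concerns sample complexity. On the synthesis side, minimax bounds [6] and identifiability conditions [7] assume a dictionary with Kronecker structure, and [8] enlarges the model to sums of Kronecker products.

Wong and Klute [9] study the approximation error of product subspaces in noise-weighted principal component analysis, and bound it from below using the second moment of the signal. Their cost is quadratic and does not involve sparsity. We know of no earlier determination of the worst-case approximation error of separable analysis operators on separable signals.

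The closest results come from quantum theory. Pusey, Barrett and Rudolph [10] construct entangled measurements in which every outcome is impossible for one of several product states. In our language, every filter has a zero response. For $p_1=p_2=2$, the operator in Lemma 7(i) is their two-qubit measurement.

The *factor width* of a positive semidefinite matrix is the least $\sigma$ for which it is a sum of terms $bb^\top$ with $\sigma$-sparse $b$ [11]. Yue and Chitambar [12] show, in the language of coherence rank, that the $T$-th Kronecker power of the $2\times2$ matrix $(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top$ has factor width two for $0<\epsilon\le2^{1/T}-1$. We borrow their expansion over subsets in Lemma 7(ii). However, factor width records the largest support in a decomposition, whereas a learning cost is an average. In their example the obvious product decomposition already has trace-weighted mean support $(1+\epsilon)^T\le2$. We need a gap in the average that grows with the mode sizes and survives both thresholding and inexact tightness.

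Bandeira, Mixon and Steinerberger [13] exclude rank-one decompositions of small $\ell_1$-norm using a shifted random matrix whose small principal submatrices are definite. Lemma 5 adapts their certificate. The certificate in Section V is instead a sum over short paths in a graph of large girth, an idea familiar from integrality gaps [14]. Its analysis uses the polynomial method [15], the recurrence behind the Ihara–Bass formula [16], and a continuity argument of the kind found in [17].

## IV. The Price of Separability

### A. Cost Function and Constraints

A *sparsity measure* is a concave non-decreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(1)=1$. It will be applied to squared responses. The main examples are

$$\phi_q(t)=t^{q/2}\quad(0\le q<2),\qquad \phi_{\log}(t)=\frac{\log(1+\nu t)}{\log(1+\nu)}\quad(\nu>0),$$

where $\phi_0$ is the indicator of $t>0$. Concavity gives

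$$\phi(at)\ge a\,\phi(t)\qquad(0\le a\le1).\tag{1}$$

For $\Omega\in\operatorname{Ob}(m,p)$, put $\Sigma=\frac pm\Omega^\top\Omega$ and

$$g(\Omega)=\frac1m\sum_{j=1}^m\mathbb E\,\phi\big(p\langle\omega_j,s\rangle^2\big),\qquad h(\Omega)=-\frac1p\log\det\Sigma .$$

Since $\operatorname{tr}\Sigma=p$, we have $h\ge0$, with equality exactly for tight frames. The cost is

$$F(\Omega)=g(\Omega)+\kappa h(\Omega),\qquad \kappa\in(0,\infty].$$

With the convention $\infty\cdot0=0$, the choice $\kappa=\infty$, $\phi=\phi_1$ is the problem of [3]. Finite $\kappa$ and $\phi=\phi_{\log}$ give the expected cost of [1] without its coherence penalty, up to an additive constant and a rescaling of the parameters. That penalty is discussed in Remark 2.

**Definition 2.** Let $F^\star$ be the infimum of $F$ over all operators, and let $F^\star_{\rm sep}$ be the infimum over separable operators. In both cases the number of filters is arbitrary. The *price of separability* $\rho$ is the supremum of $F^\star_{\rm sep}/F^\star$ over all separable distributions.

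The denominator is positive, because (1) gives $g\ge\lambda_{\min}(\Sigma)/p$, and $h\to\infty$ as $\lambda_{\min}(\Sigma)\to0$.

If $\Omega$ is orthogonal and $\Omega s$ is always $\sigma$-sparse, then Jensen's inequality and (1) give

$$F(\Omega)\le\frac\sigma p\,\phi\Big(\frac p\sigma\Big).\tag{2}$$

In particular, $F^\star_{\rm sep}\le F(I)\le1$.

### B. Signal Classes with Dense Separable Responses

Fix $\epsilon\in(0,1)$ and symmetric matrices $H_i\in\mathbb R^{p_i\times p_i}$ with zero diagonal and $\|H_i\|\le1$. Our signals are $s=x_1\otimes\dots\otimes x_T$, where independently

$$x_i\ \text{ is a uniformly random column of }\ D_i=(I+\epsilon H_i)^{1/2}.\tag{3}$$

These columns have unit norm because $D_i^2$ has unit diagonal.

The responses of a filter $\omega$ to the columns of $D_i$ form the vector $D_i\omega$. For a tight frame, these vectors give a rank-one decomposition of a multiple of $I+\epsilon H_i$. The next definition describes a certificate that they cannot all be sparse.

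**Definition 3.** Let $\gamma\in(0,1]$. A symmetric $n\times n$ matrix $H$ with zero diagonal and $\|H\|\le1$ is an *$(\epsilon,\gamma)$-obstruction* if there is a symmetric $M$ with $\|M\|\le1$ such that

$$u^\top Mu\ge0\ \text{ for all $\gamma n$-sparse }u,\qquad \operatorname{tr}\big(M(I+\epsilon H)\big)\le-\gamma n .$$

The property is preserved when $\gamma$ decreases.

**Lemma 4.** *If every $H_i$ is an $(\epsilon,\gamma)$-obstruction, then the distribution (3) satisfies*

$$F^\star_{\rm sep}\ge\min\{1,\kappa\}\,(\gamma^2/128)^{2T}$$

*for every sparsity measure.*

*Proof.* Put $c=\gamma^2/128$ and let $\Omega$ be separable. If $h(\Omega)>c$, there is nothing to prove. Otherwise $h(\Omega^{(i)})\le c$ for every $i$, since $h(\Omega)=\sum_ih(\Omega^{(i)})$.

Consider one mode, drop its index, and call its dimension $n$. The number $h$ is the relative entropy of the uniform distribution with respect to the eigenvalues of $\Sigma/n$. By Pinsker's inequality, the nuclear norm of $\Sigma-I$ is at most $n\sqrt{2c}$. The vectors $b_j=D\omega_j$ satisfy $\|b_j\|^2\le2$ and

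$$\frac1m\sum_jb_j^\top Mb_j=\frac1n\operatorname{tr}(DMD\,\Sigma)\le-\gamma+2\sqrt{2c}\le-\frac\gamma2 .\tag{4}$$

Call an entry of $b_j$ *large* if its square is at least $c/n$. Write $b_j=u+w$, where $u$ contains the large entries, so that $\|w\|^2\le c$. If $u$ is $\gamma n$-sparse, then

$$b_j^\top Mb_j=u^\top Mu+w^\top M(b_j+u)\ge-2\sqrt{2c}=-\gamma/4 .$$

In every case $b_j^\top Mb_j\ge-2$. By (4), at least a fraction $\gamma/8$ of the $b_j$ therefore have more than $\gamma n$ large entries. For a uniformly random row $\omega_j$ this yields

$$\Pr\big(n\langle\omega_j,x\rangle^2\ge c\big)\ge\gamma^2/8\ge c .$$

A uniformly random row of the full operator has independent factors. Its normalized squared response is thus at least $c^T$ with probability at least $c^T$. By (1), $g(\Omega)\ge c^T\phi(c^T)\ge c^{2T}$. ∎

To produce obstructions we use two standard facts, cf. [18].

First, a coordinate $\theta$ of a uniform unit vector in $\mathbb R^k$ satisfies $\mathbb Ee^{a\theta}\le e^{a^2/(2k)}$. Hence, for independent Haar orthogonal $k\times k$ matrices $O_\lambda$ and fixed vectors with $\max_\lambda\|u_\lambda\|\le1$ and $\sum_\lambda\|w_\lambda\|^2\le1$,

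$$\Pr\Big(\Big|\sum_\lambda\langle w_\lambda,O_\lambda u_\lambda\rangle\Big|>z\Big)\le2e^{-kz^2/2}.\tag{5}$$

Second, the unit ball of any $t$-dimensional normed space has a $1/4$-net with at most $9^t$ points. The norm of a bilinear form is at most twice its largest absolute value on a pair of such nets.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that, for every even $n$, some $(1/\sqrt2,\gamma)$-obstruction $H$ of size $n$ is $n/2$-sparse and satisfies $H^2=I$.*

*Proof.* Let $O$ be Haar orthogonal of size $n/2$, and put

$$H=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad M=\frac{I-3H}4 .$$

Then $\|M\|\le1$ and $\operatorname{tr}\big(M(I+H/\sqrt2)\big)=\frac n4(1-3/\sqrt2)\le-n/4$.

Let $t=\lfloor\gamma n\rfloor$. The remaining condition is trivial if $t=0$. Otherwise, by (5) and the net bound, the probability that some $t\times t$ submatrix of $O$ has norm above $1/3$ is at most

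$$2\binom{n/2}t^281^te^{-n/144}\le(13e/\gamma)^{2\gamma n}e^{-n/144}.$$

This is less than one for small $\gamma$. Outside this event, $u^\top Hu\le\|u\|^2/3$ for all $t$-sparse $u$, so $u^\top Mu\ge0$. ∎

For more than two modes we need obstructions that are much sparser. They are constructed in Section V.

**Proposition 6.** *For all $\epsilon\in(0,1)$ and $\eta>0$ there is $C$ such that, for all sufficiently large $n$, an $n^\eta$-sparse $(\epsilon,(\log n)^{-C})$-obstruction of size $n$ exists.*

### C. Orthogonal Operators with Sparse Responses

We now show that filters which couple the modes can avoid these obstructions.

**Lemma 7.** *Let $s$ follow (3), where $H_i$ is $\sigma_i$-sparse and $\sigma_i\ge1$. In each of the following cases there is an orthogonal $\Omega_\star$ such that $\Omega_\star s$ is always $\sigma$-sparse.*

*(i) $T=2$, $\epsilon=1/\sqrt2$ and $H_i^2=I$. Here $\sigma=1+\sigma_1+\sigma_2$.*

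*(ii) $\epsilon=2^{1/T}-1$, and each $H_i$ has the form $(H_i'\otimes I_K)\oplus0$, where $J=(T+1)2^T$ and $K=2^J$. Here $\sigma=2Jp_1\prod_i\sigma_i$.*

*Proof.* Put $G=\bigotimes_i(I+\epsilon H_i)$. The signals are the columns of $G^{1/2}$. It suffices to find a symmetric $\sigma$-sparse $B$ with $B^2=G$. Indeed, $\Omega_\star=BG^{-1/2}$ is then orthogonal, and it maps each signal to a column of $B$.

Let $\hat H_i$ act as $H_i$ on mode $i$ and as the identity on the other modes. These matrices commute.

*Case (i):* Take

$$B=\tfrac1{\sqrt2}I+\tfrac12\hat H_1+\tfrac12\hat H_2 .$$

Then $B^2=I+\frac1{\sqrt2}(\hat H_1+\hat H_2)+\frac12\hat H_1\hat H_2=G$. Viewed as a $p_1\times p_2$ array, each response is supported on one row and one column.

*Case (ii):* At first we use only that the $H_i$ are sparse symmetric contractions. For $S\subset\{1,\dots,T\}$, put $\hat H_S=\prod_{i\in S}\hat H_i$. Since $\sum_{S\ne\emptyset}\epsilon^{|S|}=1$,

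$$G=\sum_{S\neq\emptyset}\epsilon^{|S|}(I+\hat H_S).$$

Telescoping $I-\hat H_S^2$ gives

$$2(I+\hat H_S)=(I+\hat H_S)^2+\sum_{i\in S}\Big(\hat H_{S\cap\{1,\dots,i-1\}}\,(I-\hat H_i^2)^{1/2}\Big)^2 .$$

Each matrix that is squared here involves a square root in at most one mode. After adding zero terms if necessary, we obtain $G=\sum_{a=1}^JQ_a^2$, where the $Q_a$ are commuting, symmetric and $2p_1\prod_i\sigma_i$-sparse.

To combine these into one square, use the Jordan–Wigner matrices

$$Y_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(J-a)} .$$

They are symmetric signed permutation matrices, square to $I_K$, and anticommute pairwise. Hence $\sum_aQ_a\otimes Y_a$ is a symmetric $\sigma$-sparse square root of $G\otimes I_K$.

Now use the assumed form of the $H_i$. After a permutation of coordinates, $G$ is block diagonal. Every block is either an identity or of the form $G'\otimes I_K$. Here $G'$ is built like $G$ from symmetric contractions obeying the same size and sparsity bounds. Applying the preceding construction to each $G'$ gives $B$. ∎

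### D. Bounds on the Price of Separability

We can now combine these constructions with a matching upper bound.

**Theorem 8.**

*(a) Every separable distribution satisfies*

$$F^\star_{\rm sep}\le\max\{2,6/\kappa\}\,R\,F^\star .$$

*If $\phi=\phi_q$ and $\kappa=\infty$, then $F^\star_{\rm sep}\le R^{1-q/2}F^\star$.*

*(b) Let $T=2$ and let $p_1,p_2$ be even. There are a separable distribution and an orthogonal $\Omega_\star$ such that $\Omega_\star s$ is always $\big(1+\frac{p_1+p_2}2\big)$-sparse, while*

$$F^\star_{\rm sep}\ge c\min\{1,\kappa\}$$

*for all $\phi$ and $\kappa$. The constant $c>0$ is absolute.*

*(c) For every $T\ge2$ and $\eta>0$ there are $C$ and $n_0$ with the following property. If $p_T\ge n_0$, there are a separable distribution and an orthogonal $\Omega_\star$ such that $\Omega_\star s$ is always $p_1p^\eta$-sparse, while*

$$F^\star_{\rm sep}\ge\min\{1,\kappa\}(\log p)^{-C}$$

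*for all $\phi$ and $\kappa$.*

*Proof.* We treat the three statements in turn.

*Upper bound:* Write $s=x\otimes y$ with $x\in\mathbb R^{p_1}$ and $y\in\mathbb R^R$. Let $\Omega\in\operatorname{Ob}(m,p)$ have finite cost. Choose a unit vector $y_0$ such that the sparsity term $g_0$ of $\Omega$ for the signal $x\otimes y_0$ is at most $g(\Omega)$. The matrix $\Lambda=I\otimes y_0$ is an isometry. Write

$$\Lambda^\top\omega_j=\sqrt{\tau_j/R}\;u_j,\qquad\|u_j\|=1,\quad0\le\tau_j\le R .$$

Put $\theta=\frac1m\sum_j\tau_j$, which is positive because $\Sigma$ is invertible, and put $w_j=\tau_j/(m\theta)$. The $w_j$ sum to one, and

$$\Lambda^\top\Sigma\Lambda=\theta\,\Sigma_1,\qquad\text{where }\ \Sigma_1=p_1\sum_jw_ju_ju_j^\top .$$

Let $h_1=-\frac1{p_1}\log\det\Sigma_1\ge0$. The function $\beta(t)=t-1-\log t$ is convex and non-negative. Jensen's inequality in an eigenbasis of $\Lambda^\top\Sigma\Lambda$ gives $\operatorname{tr}\beta(\Lambda^\top\Sigma\Lambda)\le\operatorname{tr}\beta(\Sigma)=p\,h(\Omega)$. Equivalently,

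$$\beta(\theta)+h_1\le R\,h(\Omega).\tag{6}$$

With $t_j=p_1\langle u_j,x\rangle^2$, inequality (1) gives

$$g(\Omega)\ge g_0=\frac1m\sum_j\mathbb E\phi(\tau_jt_j)\ge\frac\theta R\sum_jw_j\,\mathbb E\phi(Rt_j).\tag{7}$$

Let $\Omega^{(1)}$ consist of $\lfloor aw_j\rfloor$ copies of each $u_j^\top$, where $a$ is a large integer, and let all other factors be identities. Jensen's inequality gives $\frac1R\sum_l\phi(t_jRy_l^2)\le\phi(t_j)$. Letting $a\to\infty$, we obtain for finite $\kappa$

$$F^\star_{\rm sep}\le\sum_jw_j\,\mathbb E\phi(t_j)+\kappa h_1 .\tag{8}$$

If $\kappa=\infty$, then $\theta=1$ and $\Sigma_1=I$, and we must restore tightness after rounding. The matrix

$$\frac{a+p_1}{p_1}I-\sum_j\lfloor aw_j\rfloor u_ju_j^\top$$

is positive definite and has an integer trace between $p_1$ and $p_1+m$. A positive semidefinite matrix whose trace is an integer at least its rank is a sum of that many rank-one orthogonal projections [19]. So at most $p_1+m$ further unit rows make $\Omega^{(1)}$ tight. Their contribution vanishes as $a\to\infty$, and (8) holds again.

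If $\theta\ge1/2$, then (6)–(8) give $F^\star_{\rm sep}\le2RF(\Omega)$. If $\theta<1/2$, then (6) gives $RF(\Omega)\ge\kappa\beta(1/2)\ge\kappa/6$, and we use $F^\star_{\rm sep}\le1$. For $\kappa=\infty$ and $\phi=\phi_q$, insert $\theta=1$ and $\phi(Rt)=R^{q/2}\phi(t)$ into (7) and apply (8). Taking the infimum over $\Omega$ proves (a).

*Two modes:* Take the $H_i$ from Lemma 5, and apply Lemmas 4 and 7(i).

*Any number of modes:* Let $\epsilon$, $J$ and $K$ be as in Lemma 7(ii). Proposition 6 provides $p_i^{\eta/2}$-sparse $(\epsilon,\gamma')$-obstructions $H_i'$ of size $\lfloor p_i/K\rfloor\ge p_i/(2K)$. We may take $\gamma'=(\log p)^{-C'}$, with $C'$ depending only on $T$ and $\eta$.

If $M_i'$ certifies $H_i'$, then $(M_i'\otimes I_K)\oplus0$ certifies that the $p_i\times p_i$ matrix $H_i=(H_i'\otimes I_K)\oplus0$ is an $(\epsilon,\gamma'/(2K))$-obstruction. Lemma 4 gives the bound on $F^\star_{\rm sep}$. Lemma 7(ii) gives sparsity $2Jp_1p^{\eta/2}$, which is at most $p_1p^\eta$ for large $p$. ∎

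**Corollary 9.** *Fix $T$, $\phi$ and $\kappa$, and let $p_T\to\infty$. Then*

$$\rho=\begin{cases}R\,p^{o(1)}&\text{if }\phi\in\{\phi_0,\phi_{\log}\}\text{ and }0<\kappa\le\infty,\\[2pt] R^{1-q/2}\,p^{o(1)}&\text{if }\phi=\phi_q\text{ and }\kappa=\infty .\end{cases}$$

*For two modes of even size, $\rho=\Theta(p_2)$ if $\phi=\phi_0$, and $\rho=\Theta(p_2^{1-q/2})$ if $\phi=\phi_q$ and $\kappa=\infty$.*

*Proof.* The upper bounds are Theorem 8(a). By (2), the operator in (c) costs at most $(p^\eta/R)^{1-q/2}$ for $\phi_q$, and $O(p^\eta R^{-1}\log p)$ for $\phi_{\log}$. Since $\eta$ is arbitrary, the lower bounds follow. For two modes, use (b) and (2) with $\sigma=2p_1$. ∎

*Remark 1.* The gap is a property of the whole filter bank, as a standard tensorization argument shows. Suppose that $x,y$ are independent, and that $\mathbb E|\langle u,x\rangle|^q\ge\lambda_1$ and $\mathbb E|\langle v,y\rangle|^q\ge\lambda_2$ for all unit $u,v$. Write a unit-norm filter as a matrix with singular value decomposition $W=\sum_la_lu_lv_l^\top$. For $q\le2$, concavity gives

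$$\mathbb E|x^\top Wy|^q\ge\lambda_1\mathbb E\|Wy\|^q\ge\lambda_1\sum_la_l^2\,\mathbb E|\langle v_l,y\rangle|^q\ge\lambda_1\lambda_2 .$$

In our examples, the row-normalized version of $\bigotimes_iD_i^{-1}$ even has $1$-sparse responses, but it pays through $h$. Separable operators fail to be sparse and nearly tight *at the same time*.

*Remark 2.* The cost in [1] also contains the coherence penalty $-\sum_{j<l}\log(1-\langle\omega_j,\omega_l\rangle^2)$. It is non-negative and vanishes at $\Omega_\star$. Parts (b) and (c), and the lower bounds on $\rho$, therefore hold for any weight on this penalty. The proof of (a) repeats filters, and we do not claim (a) in its presence.

## V. Construction of Sparse Obstructions

This section proves Proposition 6. We take $n$ sufficiently large in terms of $\epsilon$ and $\eta$.

### A. Random Rotations Along Lines

Fix an integer $d>\max\{1,1/\eta\}$, and put $L=2d$ and $r=\lceil\log^2n\rceil$. By the theorem of Erdős and Sachs [20], there is a simple $r$-regular graph $\Gamma$ of girth at least $L+2$ on $n_\Gamma\le r^{L+2}$ vertices.

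Choose a prime $k$ between $\frac12(n/n_\Gamma)^{1/d}$ and $(n/n_\Gamma)^{1/d}$. Set

$$V=\mathbb F_k^d,\qquad N=k^d,\qquad n'=n_\Gamma N,\qquad\Delta=\lfloor kr^{-8L-2}\rfloor,\qquad\zeta=\frac{r^{-4L}}{2L^2}.$$

Then $2^{-d}n\le n'\le n$ and $1\le\Delta<k$.

The graph has fewer than $k$ edges. Give its edges distinct labels $t_e\in\mathbb F_k$. An *$e$-line* is an affine line in $V$ with direction $(1,t_e,\dots,t_e^{d-1})$. By the Vandermonde determinant, any $d$ distinct edges have linearly independent directions.

The $e$-lines partition $V$. For one orientation of each edge $e$, let $U_e$ be the block diagonal matrix on $\mathbb R^V$ with a Haar orthogonal block on every $e$-line. All blocks are independent. For the reverse orientation $\bar e$, put $U_{\bar e}=U_e^\top$.

A *path* $\pi=(e_1,\dots,e_\ell)$ is a walk with $e_{i+1}\ne\bar e_i$ for all $i$. Paths of length at most $L$ use distinct edges. Write $U_\pi=U_{e_\ell}\cdots U_{e_1}$. Let $A_\ell$ be the symmetric $n'\times n'$ matrix whose $(b,a)$ block is the sum of $U_\pi$ over all paths of length $\ell$ from vertex $a$ to vertex $b$.

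At most $r^\ell$ such paths start or end at each vertex. By the Schur test, a block matrix assembled in this way from terms of norm at most $\alpha$ has norm at most $r^\ell\alpha$.

Call a vector in $\mathbb R^V$ *$e$-thin* if it has at most $\Delta$ non-zero entries on every $e$-line. All we need from the randomness is the following lemma, proved in the appendix.

**Lemma 10.** *The blocks can be chosen so that $\|A_1\|\le\epsilon r/3$ and*

$$|\langle v,U_\pi u\rangle|\le\zeta\|u\|\|v\|$$

*for every path $\pi=(e_1,\dots,e_\ell)$ with $1\le\ell\le L$, every $e_1$-thin $u$ and every $e_\ell$-thin $v$.*

We fix such a choice.

### B. Restriction to a Hypersurface

Let $P$ be a non-zero polynomial on $V$ of degree at most $\Delta$, with zero set $Z(P)$. Every line either lies in $Z(P)$ or meets it in at most $\Delta$ points.

Let $\Pi$ be the coordinate projection onto $Z(P)$. Let $E_e$ be the coordinate projection onto the union of the $e$-lines contained in $Z(P)$. Then $E_e$ commutes with $U_e$, and the range of $\Pi-E_e$ consists of $e$-thin vectors. Put $\tilde U_e=U_eE_e$, and define $\tilde U_\pi$ and $\tilde A_\ell$ from these matrices as above.

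**Lemma 11.** *Every path $\pi$ of length $1\le\ell\le L$ satisfies $\|\Pi U_\pi\Pi-\tilde U_\pi\|\le L^2\zeta$. If $\ell=L$, then also $\|\tilde U_\pi\|\le r^{-4L}$.*

*Proof.* Write $U_i$ and $\tilde U_i$ for the matrices of $e_i$, and put $\Theta_i=\Pi-E_{e_i}$. We have

$$U_i\Pi=\tilde U_i+U_i\Theta_i,\qquad\Pi U_i=\tilde U_i+\Theta_iU_i,\qquad\tilde U_i=\Pi\tilde U_i\Pi,\qquad\tilde U_i\Theta_i=0 .$$

Expanding from the right and then from the left gives

$$\Pi U_\pi\Pi=\tilde U_\pi+\sum_{i\le j}\tilde U_\ell\cdots\tilde U_{j+1}\,\big(\Theta_jU_j\cdots U_i\Theta_i\big)\,\tilde U_{i-1}\cdots\tilde U_1 .$$

Each bracket has norm at most $\zeta$ by Lemma 10, and the other factors are contractions. This proves the first claim.

Now let $\ell=L=2d$. Use coordinates $y_1,\dots,y_d$ on $V$ whose axes are the directions of $e_1,\dots,e_d$. Put $P_0=P$, and let $P_i$ be a non-zero coefficient of $P_{i-1}$, viewed as a polynomial in $y_i$. Then $P_i$ has degree at most $\Delta$ and depends only on $y_{i+1},\dots,y_d$. In particular, $P_d$ is a non-zero constant. Since $\Delta<k$, every $e_i$-line contained in $Z(P_{i-1})$ is contained in $Z(P_i)$.

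Let $u_0$ be a unit vector supported in $Z(P)$. Given $u_{i-1}$ supported in $Z(P_{i-1})$, write $u_{i-1}=w_i+z_i$, where $w_i$ is its restriction to the $e_i$-lines contained in $Z(P_{i-1})$. Then $z_i$ is $e_i$-thin, and $u_i=U_iw_i$ is supported in $Z(P_i)$. All these vectors have norm at most one, and $u_d=0$. Therefore

$$U_d\cdots U_1u_0=\sum_{i\le d}U_d\cdots U_iz_i .$$

For a unit vector $v$ supported in $Z(P)$, the same argument on the reversed path gives

$$U_{d+1}^\top\cdots U_L^\top v=\sum_{j>d}U_{d+1}^\top\cdots U_j^\top z_j',$$

where $z_j'$ is $e_j$-thin and has norm at most one. By Lemma 10,

$$|\langle v,U_\pi u_0\rangle|\le\sum_{i\le d<j}|\langle z_j',U_j\cdots U_iz_i\rangle|\le d^2\zeta .$$

Together with the first claim, this gives $\|\tilde U_\pi\|\le2L^2\zeta=r^{-4L}$. ∎

**Lemma 12.** *The matrix $M_0=2I+\sum_{\ell=1}^LA_\ell$ satisfies $u^\top M_0u\ge0$ whenever every block of $u$ is supported in $Z(P)$.*

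*Proof.* Cut long paths into pieces of length $L$ and apply Lemma 11. For $\ell\ge L$ this gives

$$\|\tilde A_\ell\|\le r^{\ell}\,r^{-4L\lfloor\ell/L\rfloor}\le r^{-\ell}.$$

Hence $X(t)=I+\sum_{\ell\ge1}t^\ell\tilde A_\ell$ is a continuous family of symmetric matrices on $[0,1]$.

Let $W$ be block diagonal, with block $W_a=\sum_eE_e$ at vertex $a$, where the sum runs over the edges leaving $a$. We claim that

$$\tilde A_1^2=\tilde A_2+W,\qquad\tilde A_1\tilde A_\ell=\tilde A_{\ell+1}+(W-I)\tilde A_{\ell-1}\quad(\ell\ge2).\tag{9}$$

Appending an edge to a path either extends the path or reverses its last edge $e$. A reversal contributes the factor $\tilde U_{\bar e}\tilde U_e=E_e$, which gives the first identity. For the second, let $\pi'$ be the initial part of length $\ell-1$, with last edge $f$ and endpoint $a$. Summing over $e\ne\bar f$ gives $(W_a-E_f)\tilde U_{\pi'}$. This equals $(W_a-I)\tilde U_{\pi'}$, because $E_f\tilde U_f=\tilde U_f$.

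Comparing coefficients with (9), we obtain

$$\big(I-t\tilde A_1+t^2(W-I)\big)X(t)=(1-t^2)I .$$

Thus $X(t)$ is invertible for $0\le t<1$. Since $X(0)=I$, continuity shows that $X(1)$ is positive semidefinite.

For a unit vector $u$ as in the statement, Lemma 11 now gives

$$u^\top M_0u\ge1+u^\top X(1)u-\sum_{\ell>L}r^{-\ell}-L^2\zeta\sum_{\ell=1}^Lr^\ell\ge0,$$

since each subtracted term is at most $1/2$. ∎

### C. The Certificate

*Proof of Proposition 6.* Put

$$H=-\frac3{\epsilon r}A_1,\qquad M=\frac{M_0}{2r^L}.$$

Both are symmetric contractions. The matrix $H$ has zero diagonal and is $rk$-sparse, where $rk\le n^\eta$.

Suppose that $u$ is $(\Delta/d)^d$-sparse. The supports of its blocks together cover fewer than $\binom{\Delta+d}d$ points of $V$. By counting coefficients, some non-zero polynomial of degree at most $\Delta$ vanishes on all of them. The matrix $M_0$ does not depend on this polynomial, so Lemma 12 gives $u^\top Mu\ge0$.

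Since the girth is at least $L+2$, a path of length $1\le\ell\le L$ is never closed, and its endpoints are adjacent only if $\ell=1$. Hence $\operatorname{tr}M_0=2n'$ and $\operatorname{tr}(M_0A_1)=\operatorname{tr}A_1^2=rn'$. It follows that

$$\operatorname{tr}\big(M(I+\epsilon H)\big)=\frac{2n'-3n'}{2r^L}=-\frac{n'}{2r^L}.$$

Both $(\Delta/d)^d$ and $n'/(2r^L)$ are at least $n(\log n)^{-C}$ for some $C$ depending only on $d$. Padding $H$ and $M$ with zeros to size $n$ completes the proof. ∎

## VI. Conclusion

We asked whether separable signals admit nearly optimal separable analysis operators, and found that they need not. For the $\ell_0$ and logarithmic sparsity measures, the worst-case price of separability is $p/\max_ip_i$ up to a factor $p^{o(1)}$. In the extremal examples, an orthogonal operator needs little more than one mode's worth of non-zero responses, while every sufficiently tight separable operator responds almost densely.

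These are worst-case statements, and the constants for three or more modes are large. They do not conflict with the good performance on natural images reported in [1]. They show that product structure in the data cannot by itself guarantee a small approximation error.

## Appendix: Proof of Lemma 10

We show that each of the two properties holds with probability tending to one.

*Norm of $A_1$:* Write $A_1=\sum_eX_e$, summed over undirected edges, where $X_e$ contains the two blocks $U_e$ and $U_e^\top$. The $X_e$ are independent symmetric matrices, each has the same law as its negative, and $\sum_eX_e^2=rI$.

For fixed symmetric $n'\times n'$ matrices with this sum of squares, and independent random signs $\varsigma_e$, [21, Thm. 4.1] states that

$$\Pr\Big(\Big\|\sum_e\varsigma_eX_e\Big\|\ge z\Big)\le2n'e^{-z^2/(2r)} .$$

Inserting such signs and conditioning on the $X_e$ gives $\Pr(\|A_1\|\ge\epsilon r/3)\le2ne^{-\epsilon^2r/18}\to0$.

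*Thin vectors:* Let $\|u\|_e$ be the largest Euclidean norm of the restriction of $u$ to an $e$-line. We first show that

$$|\langle v,U_\pi u\rangle|\le6\sqrt{\frac{t\log N}k}\;\|u\|_{e_1}\|v\|\tag{10}$$

simultaneously for all paths of length $1\le\ell\le L$, all integers $t\ge1$ and all $t$-sparse $u,v$. It suffices to consider $t\le N$.

Fix a path and vectors with $\|u\|_{e_1}\le1$ and $\|v\|\le1$. The edges of the path are distinct, so we may condition on $U_{e_2},\dots,U_{e_\ell}$ and apply (5) to the blocks of $U_{e_1}$. With $z=\sqrt{8t\log N/k}$, we get

$$\Pr\big(|\langle v,U_\pi u\rangle|>z\big)\le2N^{-4t}.$$

There are at most $N^{2t}$ pairs of supports, each with at most $81^t$ pairs of net points. For $N\ge81$, inequality (10) therefore fails for a given path and a given $t$ with probability at most $2N^{-t}$. Summing over $t$ and over at most $2n_\Gamma r^L$ paths gives at most $8n_\Gamma r^L/N\to0$.

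Assume (10), and let $u,v$ be thin unit vectors as in the lemma. Rank the $e_1$-lines by decreasing norm of the restriction of $u$. For $i\ge0$, let $u_i$ be the restriction of $u$ to the lines of ranks $2^i,\dots,2^{i+1}-1$. Then $\|u_i\|_{e_1}\le2^{-i/2}$, and at most $\log_2N$ indices occur. Define $v_i$ in the same way using the $e_\ell$-lines. We have

$$\langle v,U_\pi u\rangle=\sum_i\Big\langle\sum_{j\le i}v_j,\;U_\pi u_i\Big\rangle+\sum_i\Big\langle\sum_{j<i}u_j,\;U_\pi^\top v_i\Big\rangle .$$

In each term with index $i$, the single piece and the partial sum are both $2^{i+1}\Delta$-sparse, and the partial sum has norm at most one. Apply (10) to $\pi$ in the first sum and to the reversed path in the second. Each term is at most $9\sqrt{\Delta\log N/k}$ in absolute value. Since $\log N\le\sqrt r$, we conclude that

$$|\langle v,U_\pi u\rangle|\le26(\log N)^{3/2}\sqrt{\Delta/k}\le26\,r^{-4L-1/4}\le\zeta$$

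for large $n$. ∎

## References

[1] M. Seibert, J. Wörmann, R. Gribonval, and M. Kleinsteuber, "Learning co-sparse analysis operators with separable structures," arXiv:1503.02398, 2015.

[2] S. Nam, M. E. Davies, M. Elad, and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[3] M. Yaghoobi, S. Nam, R. Gribonval, and M. E. Davies, "Constrained overcomplete analysis operator learning for cosparse signal modelling," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] S. Hawe, M. Kleinsteuber, and K. Diepold, "Analysis operator learning and its application to image reconstruction," *IEEE Trans. Image Process.*, vol. 22, 2013.

[5] L. Bottou and O. Bousquet, "The tradeoffs of large scale learning," in *Proc. NIPS*, 2007.

[6] Z. Shakeri, W. U. Bajwa, and A. D. Sarwate, "Minimax lower bounds on dictionary learning for tensor data," arXiv:1608.02792, 2016.

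[7] Z. Shakeri, A. D. Sarwate, and W. U. Bajwa, "Identifiability of Kronecker-structured dictionaries for tensor data," arXiv:1712.03471, 2017.

[8] M. Ghassemi, Z. Shakeri, A. D. Sarwate, and W. U. Bajwa, "Learning mixtures of separable dictionaries for tensor data: Analysis and algorithms," arXiv:1903.09284, 2019.

[9] D. Wong and M. Klute, "When does separable structure pay? Restriction cost and a predicted crossing size in noise-weighted reconstruction," arXiv:2612.05764, 2026.

[10] M. F. Pusey, J. Barrett, and T. Rudolph, "On the reality of the quantum state," *Nature Phys.*, vol. 8, 2012.

[11] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

[12] Q. Yue and E. Chitambar, "The zero-error entanglement cost is highly non-additive," arXiv:1808.10516, 2018.

[13] A. S. Bandeira, D. G. Mixon, and S. Steinerberger, "A lower bound for the Balan–Jiang matrix problem," arXiv:2405.06154, 2024.

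[14] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. STOC*, 2009.

[15] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, vol. 22, 2009.

[16] H. Bass, "The Ihara–Selberg zeta function of a tree lattice," *Internat. J. Math.*, vol. 3, 1992.

[17] Z. Fan and A. Montanari, "How well do local algorithms solve semidefinite programs?" in *Proc. STOC*, 2017.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] P. A. Fillmore, "On sums of projections," *J. Funct. Anal.*, vol. 4, 1969.

[20] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
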